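# A Short Proof of the Parametrization of Densities by Power and Generalized Logarithmic Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main result behind the non-Gaussian Bayesian filter of Wu and Lindquist. It says that the map from the parameters of a rational density surrogate to its power and generalized logarithmic moments is a diffeomorphism, and that the surrogate is the unique solution to a pair of dual optimization problems. One identity, which writes the dual functional as a divergence, gives uniqueness in both problems and injectivity of the map. One integral of a square gives the kernel of the Jacobian. The diffeomorphism theorem is obtained in full. The optimization theorem, as printed, also asserts that a surrogate always exists. We show that this is false for every reference density and every order, and we prove the theorem for exactly those data for which it is true.

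## 1. Introduction

In this paper, we study the approximation problem on which the Bayesian filter of Wu and Lindquist [1] rests. For non-Gaussian densities, the time update of a filter is a convolution that seldom has a closed form. In [2], following the Kullback–Leibler approach of Georgiou and Lindquist [3], the updated density is replaced by a surrogate $\theta/Q$ with the same first $2n$ power moments, where $\theta$ is a reference density and $Q$ is a polynomial. In [1] the surrogate becomes $P\theta/Q$, and $2n$ generalized logarithmic moments are matched as well. The main result there has two parts: the surrogate uniquely solves a primal and a dual problem [1, Theorem 3.2], and the moments are smooth coordinates for the coprime pairs $(P,Q)$ [1, Theorems 4.6 and 4.7].

The problem has a long history on the unit circle, where the logarithmic moments are the cepstral coefficients. Musicus and Kabel [4] matched covariances and cepstral coefficients by maximizing entropy. Byrnes, Enqvist and Lindquist [5, 6] showed that these two windows form coordinates for shaping filters. Enqvist [7] pointed out that an exact match need not exist, and regularized the dual problem. Georgiou and Lindquist [8] recovered that dual problem from the Kullback–Leibler approximation of a given spectrum. Lindquist and Picci [9], Ringh, Karlsson and Lindquist [10], and Zhu and Zorzi [11] treated periodic and multidimensional versions.

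The proof in [1] follows the geometric method of [6]. It builds two foliations from the level sets of the moments, treats the connectedness of their leaves in two appendices, and then studies their transversality. The shortest alternative known to us is the convex duality argument used on the circle and the torus [7, 9, 10]. There one optimizes a Lagrangian, shows that the dual functional is convex and attains its minimum, distinguishes interior from boundary minimizers, and examines strict convexity to get uniqueness.

In this paper, inspired by [8], we start from a density with the prescribed moments and compare every candidate with it through a single identity. The argument needs no foliation, no convexity of the dual functional, no compactness and no boundary analysis. Its tools are the inequality $\log t\le t-1$, dominated convergence and the inverse function theorem. The ingredients have precedents. Reading the dual functional as a divergence is the idea of [8], and the link between common factors and degeneracy goes back to [6]. The square in Section 4 is the familiar second variation of the dual functional; compare [11, (5.5)]. Our contribution is to reduce the whole theorem to these steps and to settle its range of validity on the real line.

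We stress that [1, Theorem 3.2] cannot be proved for all the data allowed in its statement, since it is false for some of them. We prove it in every case in which it holds, and these cases include the whole range of the diffeomorphism. The error propagation result [1, Theorem 2.2] is a separate matter and is not treated.

In Section 2, we fix the setting and recall the assertions of [1]. In Section 3, we derive the identity and solve both optimization problems. Then in Section 4, we prove that the moment map is a diffeomorphism. Three counterexamples to the unrestricted statement are given in Section 5. An appendix, on which nothing else depends, records an existence result that does remain true.

## 2. The power and generalized logarithmic moments

Fix $n\ge1$ and a probability density $\theta>0$ on $\mathbb R$. All integrals are over $\mathbb R$, and functions that agree almost everywhere are identified. For a measurable function $\rho>0$, set

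$$
\sigma_k(\rho)=\int x^k\rho\,dx,\qquad \xi_k(\rho)=\int x^k\theta\log\rho\,dx,\qquad k=0,\dots,2n. \tag{1}
$$

We call $\rho$ *admissible* if all these integrals converge absolutely. Our only further assumption on $\theta$ is that it is admissible itself. This is needed in [1] too, since $\theta$ is the surrogate with $P=Q$.

Let $V$ be the space of real polynomials of degree at most $2n$. The coefficients of $P,Q,u,v\in V$ are written $p_k,q_k,u_k,v_k$.

**Definition 2.1.** Given data $(\sigma,\xi)=(\sigma_1,\dots,\sigma_{2n},\xi_1,\dots,\xi_{2n})$ and $\sigma_0=1$, an admissible $\rho$ is *feasible* if

$$
\sigma_k(\rho)=\sigma_k\quad(0\le k\le2n),\qquad \xi_k(\rho)=\xi_k\quad(1\le k\le2n). \tag{2}
$$

An admissible $\rho$ is *rational* if $\rho=P\theta/Q$ for some nonzero $P,Q\in V$.

In a rational density we may take $P$ and $Q$ coprime and nonnegative. Indeed, $PQ\ge0$, and after cancellation $P$ and $Q$ have no common zero, so neither of them can change sign.

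The *primal problem* is to minimize

$$
\mathbb{KL}(\theta\|\rho)=\int\theta\log\frac{\theta}{\rho}\,dx=\xi_0(\theta)-\xi_0(\rho) \tag{3}
$$

over all feasible $\rho$. As in [1, Theorem 3.2], $\xi_0(\rho)$ is not constrained; fixing it would fix the objective. The *dual problem* is to minimize

$$
\mathbb J(P,Q)=\sum_{k=0}^{2n}q_k\sigma_k-\sum_{k=1}^{2n}p_k\xi_k+\int P\theta\log\frac{P\theta}{Q}\,dx-\int P\theta\,dx \tag{4}
$$

over all $P,Q\in V$ that are positive on $\mathbb R$ and satisfy $p_0=1$. Since $P\log(P/Q)\ge P-Q$, formula (4) defines a value in $(-\infty,+\infty]$ for all nonzero nonnegative $P,Q\in V$.

Theorem 3.2 of [1] asserts the following whenever the Hankel matrix $[\sigma_{i+j}]_{i,j=0}^n$ is positive definite.

- **(A)** The primal problem has a unique solution $\hat\rho$.
- **(B)** This solution is $\hat\rho=\hat P\theta/\hat Q$, with $\hat P,\hat Q\in V$ positive and coprime, and $\hat p_0=1$.
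- **(C)** The pair $(\hat P,\hat Q)$ is the unique solution to the dual problem.

The Hankel condition is automatic if some $\rho$ is feasible, because $\int A^2\rho\,dx>0$ for every nonzero polynomial $A$ of degree at most $n$.

## 3. A parametrization of the density surrogate by a divergence identity

In this section, we solve the primal and dual problems together. For functions $f,g$ that are positive almost everywhere, put

$$
\mathbb D(f\|g)=\int\Big(f\log\frac fg-f+g\Big)dx .
$$

Since $\log t\le t-1$, with equality only at $t=1$, we have $\mathbb D(f\|g)\in[0,+\infty]$, and $\mathbb D(f\|g)=0$ if and only if $f=g$.

**Lemma 3.1.** *If $\rho$ is feasible and $P,Q\in V$ are nonzero and nonnegative, then*

$$
\mathbb J(P,Q)=p_0\,\xi_0(\rho)+\mathbb D(P\theta\,\|\,Q\rho). \tag{5}
$$

*Proof.* By (2), the first sum in (4) equals $\int Q\rho\,dx$, and the second equals $\int P\theta\log\rho\,dx-p_0\xi_0(\rho)$. Both integrals converge absolutely, and substituting them in (4) gives (5). ∎

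**Theorem 3.2.** *Let $\hat\rho$ be feasible.*

*(i) The density $\hat\rho$ solves the primal problem if and only if it is rational. It is then the only solution.*

*(ii) Suppose that $\hat\rho=\hat P\theta/\hat Q$, with $\hat P,\hat Q\in V$ positive and coprime and $\hat p_0=1$. Put $m=\max(\deg\hat P,\deg\hat Q)$. Then the solutions to the dual problem are the pairs $(R\hat P,R\hat Q)$, where $R$ is a positive polynomial with $R(0)=1$ and $\deg R\le2n-m$. In particular, $(\hat P,\hat Q)$ is a solution, and it is the only one if and only if $m=2n$.*

*Proof.* (i) Let $\hat\rho=\hat P\theta/\hat Q$ with $\hat P,\hat Q\ge0$, and let $\rho\ne\hat\rho$ be feasible. Evaluating $\mathbb J(\hat P,\hat Q)$ by (5), once with $\hat\rho$ and once with $\rho$, we obtain

$$
\hat p_0\big(\xi_0(\hat\rho)-\xi_0(\rho)\big)=\mathbb D(\hat Q\hat\rho\,\|\,\hat Q\rho)>0 .
$$

As $\hat p_0=\hat P(0)\ge0$, this forces $\xi_0(\hat\rho)>\xi_0(\rho)$. By (3), $\hat\rho$ is the only solution.

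The converse is the Lagrange multiplier rule. Let $\hat\rho$ be a solution, and define on bounded measurable functions $w$ the linear map

$$
Lw=\Big(\int x^k\hat\rho\,w\,dx,\ \int x^k\theta\,w\,dx\Big)_{k=0}^{2n}\in\mathbb R^{4n+2}.
$$

Suppose that some $Lw_1,\dots,Lw_{4n+2}$ form a basis. The $4n+2$ moments (1) of the admissible function $\hat\rho\exp(\sum_i t_iw_i)$ are smooth in $t$, and their partial derivatives at $t=0$ are the vectors $Lw_i$. By the inverse function theorem, we could then increase $\xi_0$ while keeping all other moments fixed, which contradicts optimality.

Hence $L$ is not onto. So there is a pair $(P,Q)\ne(0,0)$ in $V\times V$ with $\int(P\theta-Q\hat\rho)\,w\,dx=0$ for all bounded $w$. Taking $w=\operatorname{sign}(P\theta-Q\hat\rho)$ gives $P\theta=Q\hat\rho$. Since $\theta,\hat\rho>0$, neither polynomial is zero, and $\hat\rho$ is rational.

(ii) For positive $P,Q\in V$ with $p_0=1$, identity (5) gives

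$$
\mathbb J(P,Q)-\mathbb J(\hat P,\hat Q)=\mathbb D(P\theta\,\|\,Q\hat\rho)\ge0,
$$

with equality if and only if $P\hat Q=Q\hat P$. By coprimeness, this means that $(P,Q)=(R\hat P,R\hat Q)$ with $R$ as stated. If $m=2n$, then $R=1$. Otherwise $m\le2n-2$, because positive polynomials have even degree, and $R=1+x^2$ gives a second solution. ∎

We can now read off when the statement in [1] holds.

**Corollary 3.3.** *Assertions (A), (B) and (C) all hold if and only if $(\sigma,\xi)$ are the moments of an admissible probability density $P\theta/Q$, where $P$ and $Q$ are positive and coprime and $\max(\deg P,\deg Q)=2n$.*

*Proof.* Given such a pair, divide both polynomials by $p_0$ and apply Theorem 3.2. Conversely, (A) and (B) provide a feasible density given by a positive coprime pair, and (C) forces $m=2n$ by part (ii). ∎

## 4. The diffeomorphism between parameters and moments

In this section, we show that the moments are global coordinates for the coprime pairs. Let $\mathcal S$ be the set of positive polynomials of degree exactly $2n$.

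**Lemma 4.1.** *The set $\mathcal S$ is open in $V$. For $P,Q\in\mathcal S$, the function $\rho=P\theta/Q$ is admissible, and its moments are smooth in $(P,Q)$. Their derivatives in the direction $(u,v)\in V\times V$ are*

$$
\delta\sigma_k=\int x^k\rho\,w\,dx,\qquad\delta\xi_k=\int x^k\theta\,w\,dx,\qquad\text{where } w=\frac uP-\frac vQ. \tag{6}
$$

*Proof.* Each element of $\mathcal S$ lies between two positive multiples of $1+x^{2n}$. Since $|x|^k\le1+x^{2n}$ for $k\le2n$, such bounds hold uniformly on a neighborhood of that element in $V$, so $\mathcal S$ is open. It also follows that $P/Q$, $\log(P/Q)$, $x^k/P$ and $x^k/Q$ are bounded in $x$, locally uniformly in $(P,Q)$. All derivatives of $P/Q$ and $\log(P/Q)$ with respect to the coefficients are polynomials in $P/Q$, $x^k/P$ and $x^k/Q$, so they are bounded in the same way. As $\theta$ is admissible, so is $\rho$, and we may differentiate under the integral sign any number of times. Finally, $\delta\log\rho=w$, which gives (6). ∎

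As in [1], we fix $p_0$ and let $q_0$ normalize the density. Thus the parameter space is

$$
\mathcal M=\{(P,Q)\in\mathcal S\times\mathcal S:\ p_0=1,\ \sigma_0(P\theta/Q)=1\}.
$$

Since $\partial\sigma_0/\partial q_0=-\int P\theta/Q^2\,dx<0$, this is a smooth manifold of dimension $4n$, with coordinates $p_1,\dots,p_{2n},q_1,\dots,q_{2n}$. Its tangent vectors are the pairs $(u,v)$ with $u_0=0$ and $\delta\sigma_0=0$. The coprime pairs form an open subset $\mathcal M^*$, being those with nonzero resultant. The moment map is

$$
F:\mathcal M\to\mathbb R^{4n},\qquad F(P,Q)=\big(\sigma_k(P\theta/Q),\ \xi_k(P\theta/Q)\big)_{k=1}^{2n}.
$$

**Proposition 4.2.** *At every $(P,Q)\in\mathcal M$, the kernel of the Jacobian of $F$ has dimension $d=\deg\gcd(P,Q)$.*

*Proof.* Since $u\theta-v\rho=P\theta w$, formula (6) gives

$$
\sum_{k=0}^{2n}\big(u_k\,\delta\xi_k-v_k\,\delta\sigma_k\big)=\int P\theta\,w^2\,dx. \tag{7}
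$$

For a tangent vector in the kernel, every term on the left vanishes, so $w=0$. Conversely, if $u_0=0$ and $w=0$, then (6) shows that $(u,v)$ is tangent and lies in the kernel. The kernel is therefore given by $uQ=vP$ and $u_0=0$.

Write $P=GP_1$ and $Q=GQ_1$, with $P_1,Q_1$ coprime of degree $2n-d$. As $P_1(0)\ne0$, the solutions are $(u,v)=(RP_1,RQ_1)$ with $\deg R\le d$ and $R(0)=0$. They form a space of dimension $d$. ∎

**Theorem 4.3.** *The map $F$ is a diffeomorphism from $\mathcal M^*$ onto an open set $\Omega\subset\mathbb R^{4n}$. For every $(\sigma,\xi)\in\Omega$, assertions (A), (B) and (C) hold, with $(\hat P,\hat Q)=F^{-1}(\sigma,\xi)$.*

*Proof.* Let $(P,Q)\in\mathcal M^*$, and take $F(P,Q)$ as the data. By Theorem 3.2, (A), (B) and (C) hold with $(\hat P,\hat Q)=(P,Q)$. In particular, $(P,Q)$ is the only solution to a problem that depends on the data alone, so $F$ is injective on $\mathcal M^*$. By Proposition 4.2, its Jacobian is invertible there. The inverse function theorem now shows that the image is open and the inverse is smooth. ∎

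Proposition 4.2 is [1, Theorem 4.6], since the kernel is the intersection of the tangent spaces to the level sets of $\sigma$ and $\xi$. Theorem 4.3 contains [1, Theorem 4.7], together with the global injectivity, which an invertible Jacobian alone would not give.

*Remark.* Membership in $\Omega$ can be read off from the dual problem. On $\mathcal S\times\mathcal S$, differentiation of (4), justified as in Lemma 4.1, gives

$$
\frac{\partial\mathbb J}{\partial p_k}=\xi_k(P\theta/Q)-\xi_k\quad(k\ge1),\qquad\frac{\partial\mathbb J}{\partial q_k}=\sigma_k-\sigma_k(P\theta/Q)\quad(k\ge0).
$$

A dual solution in this open set therefore satisfies (2). Thus $(\sigma,\xi)\in\Omega$ if and only if the dual problem has a coprime solution in $\mathcal S\times\mathcal S$.

## 5. Examples

In this section, we show that each of (A), (B) and (C) can fail. In all three examples the data are the moments of an admissible probability density, so the constraints are consistent and the Hankel matrix is positive definite.

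**Example 1 (no surrogate exists).** Let $\theta$ and $n$ be arbitrary. The $2n+2$ functions $\sin x,\dots,\sin((2n+2)x)$ are linearly independent, so some nonzero combination $w$ of them satisfies the $2n+1$ conditions

$$
\int x^k\theta\,w\,dx=0,\qquad k=0,\dots,2n.
$$

Scale $w$ so that $|w|\le1/2$, and take as data the moments of $\rho=(1+w)\theta$. This density has the same power moments as $\theta$, but

$$
\xi_2(\rho)-\xi_2(\theta)=\int x^2\theta\log(1+w)\,dx<\int x^2\theta\,w\,dx=0. \tag{8}
$$

Suppose that $\hat\rho=P\theta/Q$ is feasible, with $P,Q\ge0$. Then $\hat\rho$ also has the power moments of $\theta$. Since $P-Q\in V$,

$$
0=\int(P-Q)(\hat\rho-\theta)\,dx=\int\frac{(P-Q)^2}{Q}\,\theta\,dx .
$$

Hence $\hat\rho=\theta$, which is not feasible by (8). So no rational density matches these data, and by Theorem 3.2 the primal problem has no solution. Thus (A) fails, although $\rho/\theta$ may be taken uniformly as close to $1$ as we please.

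The convention $\xi_0=0$ of [1, Definition 3.1] does not exclude this example. Replacing $\theta(x)$ and $w(x)$ by $\lambda\theta(\lambda x)$ and $w(\lambda x)$ preserves the argument and adds $\log\lambda$ to $\xi_0(\rho)$.

**Example 2 (the numerator vanishes).** Let $\theta$ be the standard Gaussian density, and take the moments of $\hat\rho=\frac12(1-x)^2\theta$. By Theorem 3.2, $\hat\rho$ is the unique primal solution. Every representation $\hat\rho=P\theta/Q$ has $2P=(1-x)^2Q$, and so $P(1)=0$. Thus (A) holds and (B) fails.

**Example 3 (the dual solution is not unique).** Take the moments of $\theta$ itself. Then (A) and (B) hold with $\hat P=\hat Q=1$. By Theorem 3.2, every pair $P=Q=1+cx^2$ with $c\ge0$ solves the dual problem, so (C) fails.

## 6. Conclusions

A short proof of the parametrization of densities by power and generalized logarithmic moments has been given. Identity (5) yields the optimality and uniqueness of the surrogate and the injectivity of the moment map, and identity (7) yields the rank of its Jacobian. This establishes the diffeomorphism theorem of [1] in full, and the optimization theorem of [1] for all data for which it is true. Whenever the primal problem has a solution, that solution is unique and rational. Its existence does not follow from the Hankel condition, or even from feasibility, so a filter built on exact matching has to check at each time update that a surrogate exists.

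## Appendix A. Existence of a minimizer among nonnegative polynomials

On the torus, the dual functional attains its minimum once the polynomials are allowed to have zeros [10, Theorem 2.4]. Identity (5) gives a counterpart on the line.

**Proposition A.1.** *If at least two densities are feasible, then $\mathbb J$ attains its minimum over the nonzero nonnegative $P,Q\in V$ with $p_0=1$.*

*Proof.* By Theorem 3.2, at most one feasible density is rational, so we may pick a feasible $\rho$ that is not. Extend the integrand $a\log(a/b)-a+b$ of $\mathbb D$ to a lower semicontinuous function on $[0,\infty)^2$, with value $b$ for $a=0$ and value $+\infty$ for $b=0<a$.

On the closed cone of nonnegative pairs in $V\times V$, put $E(P,Q)=\mathbb D(P\theta\|Q\rho)$. This function is lower semicontinuous by Fatou's lemma, and positively homogeneous of degree one. It vanishes only at $(0,0)$, because $\rho$ is not rational. Minimizing over the unit sphere of the cone gives $E(P,Q)\ge c\,\|(P,Q)\|$ for some $c>0$.

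Hence $E$ attains its minimum on the closed subset where $p_0=1$. The minimum is at most $E(1,1)=\mathbb{KL}(\theta\|\rho)<\infty$, so $Q\ne0$ at a minimizer. By (5), $\mathbb J=E+\xi_0(\rho)$ for the pairs under consideration, which completes the proof. ∎

As Example 1 shows, the function $P\theta/Q$ given by such a minimizer need not satisfy the moment conditions.
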